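# Rank-overestimating minima of $L_2$-regularized linear DNNs: A gap up to logarithmic rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Jacot showed that SGD on $L_2$-regularized Deep Linear Networks (DLNs) can escape rank-overestimating minima, which fit the observed entries of a matrix with more than the necessary rank. We ask whether a typical matrix completion problem has such minima, and at which rank they begin. Take an incoherent, well-conditioned $n\times n$ matrix of fixed rank in general position, and observe each entry with a fixed probability $\rho<1$. We prove that in the small ridge limit, at every depth $L\ge3$, rank-overestimating minima exist with high probability, and that the smallest rank of such a minimum is
$$2\log_{1/\rho}n-\Theta(\log\log n).$$
Below this rank, the set of low-rank completions is star-shaped around the true matrix. At this rank it becomes disconnected.

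## 1 Introduction

Weight decay in a DLN of depth $L$ acts on the represented matrix as a Schatten-$2/L$ penalty [1], which is non-convex for $L\geq 3$. For matrix completion, Wang and Jacot [2] sort the resulting local minima into three types:

1. Minima of too low a rank, which do not fit the data.
2. Minima of the correct rank.
3. Rank-overestimating minima, which fit the data but complete the matrix incorrectly.

They prove that SGD makes irreversible jumps towards lower rank, and so can escape minima of the third type. Their example of such a minimum is a $2\times2$ problem with one small entry, and they report that problems separating SGD from gradient descent are hard to find.

Do these minima exist in the standard random model, and how far must SGD lower the rank before none are left?

Two guesses are natural. The $2\times2$ example suggests that they start just above the true rank $r$. A parameter count suggests that they start at a rank proportional to $n$, where the number of degrees of freedom matches the number of observations. At a fixed sampling rate, both guesses are wrong.

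### 1.1 Contributions

We first give a condition on the observation pattern that forces a rank-overestimating minimum, for every target in general position and every depth $L\ge3$.

We then show that a random pattern satisfies this condition at rank about $2\log_{1/\rho}n$. Thus even observing 99% of a large all-ones matrix leaves rank-overestimating minima.

We prove a matching lower bound. At smaller ranks, any wrong completion can be improved, without raising its rank, by rescaling its error in a single row or column.

Finally, for rank one targets we construct such minima under sparse sampling. When $1/n\ll\rho\ll n^{-2/3}$ they already appear at rank 2.

### 1.2 Related Works

When all entries are observed, Chen, Jiang and Wang [3] classify the critical points of the regularized deep loss, and Kamber and Parhi [4] study its global minimizers. In that setting no critical point overestimates the rank.

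For two layers of width equal to the true rank, with a penalty on large rows, random matrix completion has no spurious minima [5, 6]. Yalcin et al. [7] construct spurious minima at the true rank for specially designed targets and patterns. McRae and Zhang [8] show that extra width can create spurious minima at depth two, for adversarial sensing operators. Our results concern depth three or more, unrestricted width and random sampling. We are not aware of an earlier existence result or rank bound for rank-overestimating minima in this setting.

Several tools are borrowed. The pattern in Section 3.1 adapts the retraction arguments used to find homology in graph complexes [9, 10]. Lemma B.1 follows the zero-pattern method for the minrank of random graphs [11]. The tangent space estimate in Lemma B.2 is due to Candès and Recht [12]. The observation that a rank-constrained local minimum is an unconstrained one when $L\geq3$ comes from [2].

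## 2 Setup

A DLN with parameters $\theta=(W_1,\dots,W_L)$ represents the $n\times n$ matrix $A_\theta=W_L\cdots W_1$. Throughout, $L\ge3$, $p=2/L$, and all hidden widths are at least $n$. We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values, $\|A\|$ for the operator norm, and $\|A\|_p^p=\sum_i s_i(A)^p$.

### 2.1 Matrix Completion

Given a target $A^*$ of rank $r$ and a set $I$ of $N$ observed entries, the loss is
$$\mathcal L_\lambda(\theta)=C(A_\theta)+\lambda\|\theta\|^2,\qquad C(A)=\frac1{2N}\sum_{(i,j)\in I}(A_{ij}-A^*_{ij})^2 .$$
A *completion* is a matrix with $C(A)=0$. We denote by $\mathcal A_k$ the set of completions of rank at most $k$.

In the random model, each entry belongs to $I$ independently with probability $\rho$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

Let $A^*=U\Sigma V^\top$ be the reduced SVD, and let $U_i,V_j\in\mathbb R^r$ be the rows of $U$ and $V$. We use two assumptions, where $c_0>0$ is a constant.

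- **(A1) Incoherence and conditioning:** $\|U_i\|^2,\|V_j\|^2\le(\log n)^{c_0}/n$ for all $i,j$, and $s_1(A^*)/s_r(A^*)\le(\log n)^{c_0}$.
- **(A2) General position:** all minors of $A^*$ of size at most $r$ are non-zero.

The all-ones matrix satisfies both. So does, w.h.p., a product of independent Gaussian factors of sizes $n\times r$ and $r\times n$. For fixed $\rho$, some $r\times r$ block is fully observed w.h.p., so under (A2) the smallest rank that fits the data is $r$.

### 2.2 Representation Cost

By [1], $\min\{\|\theta\|^2:A_\theta=A\}=L\|A\|_p^p$. The corresponding loss on matrices is
$$C_\lambda(A)=C(A)+\lambda L\|A\|_p^p .$$
Critical points of $\mathcal L_\lambda$ are balanced, meaning $W_\ell W_\ell^\top=W_{\ell+1}^\top W_{\ell+1}$ [2]. The rank of a critical point is the rank of $A_\theta$.

### 2.3 Ridgeless Minima

As in [2], we are interested in small ridge parameters.

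**Definition.** A completion $A$ of rank $k$ is a *ridgeless minimum* if it is a local minimizer of $\|\cdot\|_p^p$ on $\mathcal A_k$. It is *rank-overestimating* if $k>r$.

To see where this comes from, suppose that $A_\lambda$ converges to a completion $A$ as $\lambda\searrow0$, and that $A_\lambda$ minimizes $C_\lambda$ among matrices of rank at most $k$ in a fixed ball around $A$. Then $\|A_\lambda\|_p\le\|A'\|_p$ for every $A'\in\mathcal A_k$ in that ball, so $A$ is a ridgeless minimum. We also give versions of both bounds for $\lambda>0$.

## 3 Main Results

We start with a deterministic source of rank-overestimating minima, and then determine the rank at which they appear in the random model.

### 3.1 Minima from the Observation Pattern

Let $t\ge3$ and $m=t+r-1$. A *$t$-crown* is a list of distinct rows $i_1,\dots,i_m$ and distinct columns $j_1,\dots,j_m$ such that
$$(i_x,j_y)\notin I\iff x=y\le t .$$
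Its last $r-1$ rows and last $r-1$ columns are called *anchors*.

The crown is *extendable* if the non-anchor rows and columns of the whole matrix can be partitioned into sets $R_1,\dots,R_t$ and $S_1,\dots,S_t$ such that, for every $l\le t$:

1. $i_l\in R_l$ and $j_l\in S_l$;
2. no entry of $R_l\times S_l$ is observed.

**Proposition 3.1.** *Assume (A2), suppose that $I$ has an extendable $t$-crown, and let $k=t+r-2$. Then $\mathcal A_k$ is disconnected and there is a ridgeless minimum of rank $k$.*

*Moreover, for all small enough $\lambda>0$, the loss $\mathcal L_\lambda$ has a local minimum $\theta_\lambda$ of rank $k$. As $\lambda\searrow0$, the matrices $A_{\theta_\lambda}$ stay bounded, stay bounded away from $A^*$, and satisfy $C(A_{\theta_\lambda})=o(\lambda)$.*

*Proof.* Let $R_0,S_0$ be the anchor rows and columns. Set $A'=A^*_{\cdot S_0}(A^*_{R_0S_0})^{-1}A^*_{R_0\cdot}$, with $A'=0$ if $r=1$. Then $A'$ has rank $r-1$ and $A^*-A'=uv^\top$ has rank one. The vectors $u,v$ vanish on the anchors. Elsewhere, $u_iv_j$ is a ratio of minors of $A^*$ and is non-zero by (A2).

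For a completion $A$, define
$$d_l(A)=\frac{(A-A^*)_{i_lj_l}}{u_{i_l}v_{j_l}},\qquad l\le t .$$
In the crown submatrix of $A$, take the Schur complement of the anchor block. Up to non-zero row and column factors, it equals $\mathbf 1\mathbf 1^\top+\operatorname{diag}(d)$. Hence
$$\operatorname{Rank}A\ge r-1+\operatorname{Rank}\big(\mathbf 1\mathbf 1^\top+\operatorname{diag}(d)\big).$$

Let $K=\{A\in\mathcal A_k: d_l(A)<0\text{ for all }l\}$, which is open in $\mathcal A_k$ and does not contain $A^*$. On $K$ the right-hand side above is at least $k$. So each $A\in K$ has rank exactly $k$, and $\mathbf 1\mathbf 1^\top+\operatorname{diag}(d)$ is singular. Its determinant is $(1+\sum_l1/d_l)\prod_ld_l$, which gives
$$\sum_l\frac1{|d_l|}=1 .$$
Thus $K=\{A\in\mathcal A_k:d_l(A)\le-1\text{ for all }l\}$, and $K$ is also closed.

To see that $K$ is non-empty, let $u^l,v^l$ be the restrictions of $u,v$ to $R_l,S_l$, extended by zero. The matrix
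$$A^*-t\sum_lu^l(v^l)^\top=A'+[u^1\cdots u^t]\,(\mathbf 1\mathbf 1^\top-t\,\mathrm{Id})\,[v^1\cdots v^t]^\top$$
is a completion, has rank at most $(r-1)+(t-1)=k$, and has $d_l=-t$ for all $l$.

Lemma A.1 shows that such a set $K$ carries the required minima. ∎

For $r=1$, every matrix in $K$ predicts the wrong sign at each of the $t$ missing entries of the crown.

### 3.2 The Rank Gap

For a constant $\gamma$, define
$$b=\Big\lfloor\log_{1/\rho}\frac n{(\log n)^\gamma}\Big\rfloor,\qquad a=\Big\lfloor\log_{1/\rho}\frac n{(\log n)^{3/4}}\Big\rfloor,\qquad k_-=2b-r,\qquad k_+=2a+r-2 .$$

**Theorem 3.2.** *Fix $r\ge1$, $L\ge3$, $\rho\in(0,1)$ and $c_0$. There is a constant $\gamma$ such that the following hold w.h.p.*

1. *Under (A1), no completion $A\neq A^*$ of rank at most $k_-$ is a ridgeless minimum. Moreover, $\mathcal A_k$ is star-shaped around $A^*$ for $r\le k\le k_-$.*
2. *Under (A2), the pattern $I$ has an extendable $2a$-crown, so Proposition 3.1 applies with $k=k_+$.*

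*Under both assumptions, the smallest rank of a rank-overestimating ridgeless minimum is therefore $2\log_{1/\rho}n-\Theta(\log\log n)$.*

*Proof (sketch; the full proofs are in Appendices C and D).* (1) The error $\Delta=A-A^*$ has low rank and vanishes on a random set. This confines it to a few rows and columns. Either its row part or its column part has rank at most $b$, which is the origin of the factor 2.

In the first case, $b$ rows span the row part, and $\Delta$ vanishes on almost every column in which these rows are all observed. About $(\log n)^\gamma$ columns of $A$ are thus exactly correct. They let us rescale any column of $\Delta$ without raising the rank of $A$. The main work is to show that $\|A\|_p^p$ cannot be stationary under all these rescalings unless $\Delta=0$.

(2) A second moment argument produces many crowns. A crown is extendable if half of its missing entries lie in columns that together miss every outside row, and the other half lie in rows that together miss every outside column. Another second moment argument shows that almost every crown has such a split. ∎

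The lower bound has the following counterpart at positive ridge. The $O(\lambda)$ error in its first part is the fitting condition that [2] uses to describe rank-overestimating minima.

**Proposition 3.3.** *In the setting of Theorem 3.2(1), the following holds w.h.p. Let $\lambda_q\searrow0$, let $\theta_q$ be any critical points of $\mathcal L_{\lambda_q}$, and write $A^{(q)}=A_{\theta_q}$.*

1. *If $\operatorname{Rank}A^{(q)}\le k_-$ and the errors on the observed entries are $O(\lambda_q)$, then $A^{(q)}\to A^*$ and $\operatorname{Rank}A^{(q)}=r$ for large $q$.*
2. *If $\operatorname{Rank}A^{(q)}\le b-r$ and $A^{(q)}$ converges to a completion, at any rate, then the limit is $A^*$.*

These results locate the minima that the jumps of [2] have to escape. Local minima of an analytic loss are stable under gradient flow [13], so the minima of rank $k_+$ trap gradient flow from a Gaussian initialization with positive probability. Once SGD has entered the absorbing set $B_{k_-}$ of [2], no rank-overestimating minimum with $O(\lambda)$ error remains.

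There are three limitations. First, we take $\lambda\searrow0$ for each fixed $n$, and we estimate neither the admissible size of $\lambda$ nor the size of the basins.

Second, the minima we construct have errors $o(\sqrt\lambda)$, and we do not know whether these are $O(\lambda)$. The constant 2 is sharp for ridgeless minima. For arbitrary convergent families of local minima, we only place it between 1 and 2. Families that diverge as $\lambda\searrow0$ are not covered.

Third, these minima obstruct exact recovery, but their errors are localized. By Lemma B.1, a completion of rank $k_+$ is wrong only within $O(\log^3n)$ rows and columns.

#### 3.2.1 Sparse sampling

For rank one targets, the same formula gives minima at polynomially small sampling rates.

**Proposition 3.4.** *Let $A^*$ have rank one and no zero entry, and fix $t\ge3$. If $n^2\rho^{t-1}\to\infty$ and $n^2\rho^t\to0$, then w.h.p. Proposition 3.1 applies with $k=t-1$.*

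For $\rho=n^{-\alpha}$ with $0<\alpha<1$ and $2/\alpha\notin\mathbb N$, this rank is $\lfloor2\log_{1/\rho}n\rfloor$. For $1/n\ll\rho\ll n^{-2/3}$, which includes the usual rate $\mathrm{polylog}(n)/n$, it is 2. We do not prove a lower bound for sparse sampling.

## 4 An Example

Take the $3\times3$ all-ones matrix and hide its diagonal. The whole pattern is an extendable 3-crown. The set $K$ consists of the matrices
$$\mathbf 1\mathbf 1^\top-\operatorname{diag}(1/y_1,1/y_2,1/y_3),\qquad y_l>0,\quad y_1+y_2+y_3=1 .$$
Summing the principal $2\times2$ minors gives
$$s_1s_2=\frac{y_1^2+y_2^2+y_3^2}{y_1y_2y_3}\ge9 .$$
Hence $s_1^p+s_2^p\ge2\cdot3^p$, with equality only at
$$\begin{pmatrix}-2&1&1\\1&-2&1\\1&1&-2\end{pmatrix}.$$
At every depth, the minima of Proposition 3.1 converge to this matrix. Its representation cost is exactly twice that of the target.

The example of [2] is of a different kind. There $\mathcal A_2$ is a line, and the barrier comes from the size of the entry to be filled in. Here no path of completions of rank at most 2 leads to the target.

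## 5 Conclusion

Random matrix completion has rank-overestimating minima at every depth $L\ge3$ and every fixed sampling rate below one. In the ridgeless limit they begin at rank about $2\log_{1/\rho}n$, and to leading order this depends neither on the depth nor on the true rank. It remains open to find the threshold for $r\ge2$ under sparse sampling, and to determine how often training reaches these minima.

# Appendix

- Appendix A completes the proof of Proposition 3.1.
- Appendix B collects standard facts and properties of the random pattern.
- Appendix C proves Theorem 3.2(1).
- Appendix D proves Theorem 3.2(2) and Proposition 3.4.
- Appendix E proves Proposition 3.3.

## A Loss Landscape

**Lemma A.1.** *Let $K$ be a non-empty, open and closed subset of $\mathcal A_k$ whose elements all have rank $k$. The minimizers of $\|\cdot\|_p^p$ on $K$ form a non-empty compact set $K_0$ of ridgeless minima. For small $\lambda$, the loss $\mathcal L_\lambda$ has a local minimum $\theta_\lambda$ of rank $k$, with $\operatorname{dist}(A_{\theta_\lambda},K_0)\to0$ and $C(A_{\theta_\lambda})=o(\lambda)$.*

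*Proof.* The function $\|\cdot\|_p^p$ is continuous and coercive, and $K$ is closed, so $K_0$ is non-empty and compact. Its points are ridgeless minima because $K$ is open in $\mathcal A_k$. Let $\nu$ be the minimal value.

Let $\mathcal N$ be the compact set of matrices of rank at most $k$ at distance at most $\varepsilon$ from $K_0$. Choose $\varepsilon$ so small that all of them have rank $k$ and $\mathcal N\cap\mathcal A_k\subset K$. If $A_\lambda$ minimizes $C_\lambda$ on $\mathcal N$, then
$$C(A_\lambda)+\lambda L\|A_\lambda\|_p^p\le\lambda L\nu .$$
Every limit point of $A_\lambda$ as $\lambda\searrow0$ is therefore a completion in $\mathcal N$ with $\|\cdot\|_p^p\le\nu$, and so lies in $K_0$. It follows that $\operatorname{dist}(A_\lambda,K_0)\to0$ and $\|A_\lambda\|_p^p\to\nu$. The inequality then gives $C(A_\lambda)=o(\lambda)$. For small $\lambda$ the distance constraint is inactive, so $A_\lambda$ is a local minimum of $C_\lambda$ among matrices of rank at most $k$.

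Fix such a $\lambda$ and let $A$ be any matrix near $A_\lambda$. Write $A=A'+A''$, where $A'$ is the rank $k$ truncated SVD. Then $\|A''\|_F\le\|A-A_\lambda\|_F$, so $A'$ is also near $A_\lambda$. With $c$ a local Lipschitz constant of $C$,
$$C_\lambda(A)\ge C_\lambda(A')-c\|A''\|_F+\lambda L\|A''\|_F^p\ge C_\lambda(A')\ge C_\lambda(A_\lambda),$$
where the middle step uses $p<1$.

Finally, let $\theta_\lambda$ be a minimal norm factorization of $A_\lambda$. For nearby $\theta$,
$$\mathcal L_\lambda(\theta)\ge C_\lambda(A_\theta)\ge C_\lambda(A_\lambda)=\mathcal L_\lambda(\theta_\lambda).\qquad∎$$

## B Preliminaries of Proofs

### B.1 Standard Facts

**Fact 1 (zero patterns [14]).** A list of $m$ real polynomials of degree at most $d$ in $v$ variables has at most $\binom{md+v}{v}$ zero patterns.

**Fact 2 (matrix Chernoff [15]).** Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\beta$, with $\mathbb EX=\mu\,\mathrm{Id}$. Then $X\succeq\frac\mu2\mathrm{Id}$ with probability at least $1-de^{-\mu/(8\beta)}$.

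**Fact 3.** Let $G\succeq0$ and $0<\alpha\le1$.

- For unit vectors $x$, we have $x^\top G^\alpha x\le(x^\top Gx)^\alpha$ (Jensen).
- If $G\succeq G'\succeq0$, then $G^\alpha\succeq G'^\alpha$ (Löwner–Heinz).
- If $P$ is an orthogonal projector of rank $r$, then $\operatorname{Tr}((\mathrm{Id}-P)G)$ is at least the $(r+1)$-th largest eigenvalue of $G$ (Ky Fan).

### B.2 Derivative of the Schatten Norm

For a matrix $A$, put
$$G=AA^\top,\qquad H=(G^+)^{1-p/2},\qquad Z=HA,\qquad Q=G^{p/2},$$
where $G^+$ is the pseudo-inverse. Then $AZ^\top=Q$ and $A^\top Z=(A^\top A)^{p/2}$. For any matrix $X$,
$$\frac d{d\epsilon}\Big|_{\epsilon=0}\|A(\mathrm{Id}+\epsilon X)\|_p^p=p\langle Z,AX\rangle.\tag{1}$$
Indeed, for small $\epsilon$ the matrix $A(\mathrm{Id}+\epsilon X)(\mathrm{Id}+\epsilon X)^\top A^\top$ is positive definite on the column space of $A$, and we can differentiate the trace of its $p/2$-th power there.

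### B.3 The Random Pattern

Fix $\rho\in(0,1)$ and let $M=\lceil\log^3n\rceil$.

**Lemma B.1.** *Let $k=\lceil3\log_{1/\rho}n\rceil$. W.h.p., for every matrix $\Delta$ of rank at most $k$ that vanishes on $I$, there are sets $R,S$ of size at most $M$ such that $\Delta_{ij}=0$ whenever $i\notin R$ and $j\notin S$.*

*Proof.* Suppose that no such sets exist for some $\Delta$. By König's theorem, $\Delta$ has an $M\times M$ submatrix $X$ with non-zero diagonal, after ordering its rows and columns suitably.

Join $x\ne y$ by an edge if $X_{xy}\ne0$ or $X_{yx}\ne0$. An independent set of this graph gives an invertible diagonal submatrix, so it has size at most $k$. By Turán's theorem, the graph has at least $\frac M2(\frac Mk-1)\ge\frac{M^2}{4k}$ edges. Thus $X$ has at least $M^2/(4k)$ non-zero entries, and all of them are unobserved.

The entries of an $M\times M$ matrix of rank at most $k$ are quadratic polynomials in $2kM$ variables. By Fact 1, there are at most $e^{O(kM\log M)}$ possible supports for $X$. A union bound over the ordered rows, the ordered columns and the support bounds the failure probability by
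$$\exp\Big(2M\log n+O(kM\log M)-\frac{\rho M^2}{4k}\Big).$$
This tends to zero, since $M/k$ has order $\log^2n$ while $k\log M=O(\log n\log\log n)$. ∎

Let $h=n\rho^b$ and $f=h/n$, so that $(\log n)^\gamma\le h<(\log n)^\gamma/\rho$. For a set $D$ of rows, let $F_D$ be the set of columns that are observed in every row of $D$. Let $P_I$ set the unobserved entries of a matrix to zero.

**Lemma B.2.** *Assume (A1) and $\gamma\ge c_0+4$. The following hold w.h.p.*

1. *For every set $D$ of $b$ rows, $\sum_{j\in F_D}V_jV_j^\top\succeq\frac f2\mathrm{Id}$. The same holds with rows and columns exchanged.*
2. *For every $T$ in $\mathcal T=\{UX^\top+YV^\top:X,Y\in\mathbb R^{n\times r}\}$, we have $\|P_IT\|_F^2\ge\frac\rho2\|T\|_F^2$.*

*Proof.* (1) Columns belong to $F_D$ independently with probability $f$. By Fact 2 and a union bound, the failure probability is at most $2n^br\exp(-h/(8(\log n)^{c_0}))$, which tends to zero.

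(2) Let $T_{ij}$ be the projection of $e_ie_j^\top$ onto $\mathcal T$. Then $\|T_{ij}\|_F^2\le\|U_i\|^2+\|V_j\|^2\le2(\log n)^{c_0}/n$. The operator $\sum_{(i,j)\in I}T_{ij}\otimes T_{ij}$ on $\mathcal T$ has mean $\rho\,\mathrm{Id}$, and $\dim\mathcal T\le2nr$. Apply Fact 2. ∎

## C Proof of Theorem 3.2(1)

We work on the events of Lemmas B.1 and B.2, which are symmetric under transposition. The rest of the argument is deterministic. For matrices other than $U$ and $V$, a subscript $j$ denotes the $j$-th column.

### C.1 Correct Columns

Call a set $F$ of columns *rich* if $\sum_{j\in F}V_jV_j^\top\succeq\frac f4\mathrm{Id}$.

**Lemma C.1.** *Let $A=A^*+\Delta$ be a completion with $\operatorname{Rank}\Delta\le2b$. After possibly transposing the problem, $\Delta$ vanishes on a rich set of columns.*

*Proof.* Take $R,S$ from Lemma B.1. Since $\Delta_{R^cS^c}=0$,
$$\operatorname{Rank}\Delta_{RS^c}+\operatorname{Rank}\Delta_{R^cS}\le\operatorname{Rank}\Delta\le2b .$$
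After transposing if necessary, the first term is at most $b$. So some set $D$ of $b$ rows spans the row space of $\Delta_{\cdot S^c}$.

For $j\in F=F_D\setminus S$, the column $\Delta_j$ vanishes on $D$, and hence vanishes entirely. Removing $S$ changes the sum in Lemma B.2(1) by at most $M(\log n)^{c_0}/n\le f/4$ in norm, so $F$ is rich. ∎

For a rich set $F$, let $\tilde V$ be $V$ with the rows outside $F$ set to zero, and define
$$\Psi=\tilde V(\tilde V^\top\tilde V)^{-1}V^\top,\qquad X^j=(\mathrm{Id}-\Psi)e_je_j^\top .$$
We have $A^*\Psi=A^*$. If $\Delta$ vanishes on $F$, then $\Delta\Psi=0$, and therefore
$$A\Psi=A^*,\qquad AX^j=\Delta_je_j^\top.\tag{2}$$

### C.2 Stationary Completions

**Proposition C.2.** *If $\gamma$ is large enough, the following holds for large $n$. Let $A=A^*+\Delta$ be a completion such that $\operatorname{Rank}\Delta\le2b$, the error $\Delta$ vanishes on a rich set $F$, and*
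$$\langle Z_j,\Delta_j\rangle=0\quad\text{for every }j.\tag{3}$$
*Then $\Delta=0$.*

*Proof.* The hypotheses are invariant under a common rescaling of $A$ and $A^*$, so assume $s_r(A^*)=1$.

Write $x\lesssim y$ if $x\le(\log n)^cy$ for all large $n$, where $c$ depends only on $r,L,\rho,c_0$. In particular, $c$ does not depend on $\gamma$ or $A$. Take $R,S$ from Lemma B.1, so that $|R|,|S|\lesssim1$.

Set $\omega=f^{1/2}h^{-1/p}$. Since $p<1$ and $1\le h\le n$,
$$\sqrt n\,\omega\le h^{-1/2},\qquad\frac1n\le\omega^p=\frac{f^{p/2-1}}n\le n^{-p/2}.\tag{4}$$

**Step 1: every column has small weight.** The columns of $A$ in $F$ agree with those of $A^*$, so $G\succeq\frac f4UU^\top$. Every unit vector $x$ in the column space of $U$ therefore satisfies $x^\top G^+x\le4/f$. By Fact 3,
$$\|x\|_H^2:=x^\top Hx\le(4/f)^{1-p/2}\le4n\omega^p .$$

Condition (3) reads $\|A_j\|_H^2=A_j^\top HA^*_j$, so $\|A_j\|_H\le\|A^*_j\|_H$ by Cauchy–Schwarz. The column $A^*_j$ lies in the column space of $U$, and $\|A^*_j\|\lesssim n^{-1/2}$. Using also $|x^\top Z_j|\le\|x\|_H\|A_j\|_H$, we obtain
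$$\big((A^\top A)^{p/2}\big)_{jj}=\|A_j\|_H^2\lesssim\omega^p,\qquad\|U^\top Z_j\|\lesssim\sqrt n\,\omega^p.\tag{5}$$

**Step 2: the error outside the rows $R$ is small.** Let $P_R$ be the coordinate projector onto $R$, and let $\bar U=(\mathrm{Id}-P_R)U$. Since $\|P_RU\|_F\lesssim n^{-1/2}$, we have $\bar U^\top\bar U\succeq\frac12\mathrm{Id}$.

Let $P$ be the orthogonal projector onto the column space of $\bar U$. Then $P'=\mathrm{Id}-P_R-P$ is an orthogonal projector with $P'U=0$. Write
$$(\mathrm{Id}-P_R)\Delta=\bar UB+\Gamma,\qquad B=(\bar U^\top\bar U)^{-1}\bar U^\top\Delta,\qquad\Gamma=P'\Delta=P'A .$$
The columns of $B$ and $\Gamma$ outside $S$ vanish. Since $\Gamma^\top\Gamma\preceq A^\top A$, Fact 3 and (5) give
$$\|\Gamma\|_F^p\le\sum_{j\in S}\big((\Gamma^\top\Gamma)^{p/2}\big)_{jj}\le\sum_{j\in S}\big((A^\top A)^{p/2}\big)_{jj}\lesssim\omega^p .$$

If $(i,j)\in I$ and $i\notin R$, then $U_i^\top B_j=-\Gamma_{ij}$. Applying Lemma B.2(2) to $UB_je_j^\top$ gives
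$$\|\Gamma_j\|^2\ge\Big(\frac\rho2-\|P_RU\|^2\Big)\|B_j\|^2\ge\frac\rho4\|B_j\|^2 .$$
Hence
$$\|B\|_F\lesssim\omega,\qquad\|(\mathrm{Id}-P_R)\Delta\|_F\lesssim\omega.\tag{6}$$

**Step 3: the whole error is small.** Let $\Pi=U(\bar U^\top\bar U)^{-1}\bar U^\top$. Then $\Pi U=U$ and $\Pi\Delta=UB$, so
$$\Delta=(\mathrm{Id}-\Pi)A+UB .$$
Also $\Pi=P+E$, where $E=P_R\Pi$ satisfies $E=P_REP$ and $\|E\|\lesssim n^{-1/2}$.

Put $\tau=\operatorname{Tr}((\mathrm{Id}-P)Q)$. Summing (3) over $j$ yields
$$0=\langle\Delta,Z\rangle=\tau-\operatorname{Tr}(EQ)+\langle B,U^\top Z\rangle .$$

We bound the last two terms. By Fact 3 and (6), $\operatorname{Tr}(PQ)\le r\|PA\|^p\lesssim1$. Since $\operatorname{Tr}(P_RQ)\le\tau$,
$$|\operatorname{Tr}(EQ)|\le\|Q^{1/2}P_R\|_F\,\|E\|\,\|PQ^{1/2}\|_F\lesssim\sqrt{\tau/n}.$$
The matrix $B$ has at most $|S|$ non-zero columns, so (4), (5) and (6) give
$$|\langle B,U^\top Z\rangle|\lesssim\omega\sqrt n\,\omega^p\le\omega^p .$$
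Thus $\tau\lesssim\sqrt{\tau/n}+\omega^p$, which implies $\tau\lesssim1/n+\omega^p\lesssim\omega^p$. By Fact 3,
$$s_{r+1}(A)\le\tau^{1/p}\lesssim\omega.\tag{7}$$

Next, $\|A\|^p\le\operatorname{Tr}Q=\tau+\operatorname{Tr}(PQ)\lesssim1$. As $G\preceq\|A\|^{2-p}Q$, we get
$$\|P_RA\|_F^2=\operatorname{Tr}(P_RG)\lesssim\tau\lesssim n^{-p/2}.$$
Together with $\|P_RA^*\|_F\lesssim n^{-1/2}$ and (6), this gives
$$\delta:=\|\Delta\|_F\lesssim n^{-p/4}.\tag{8}$$

**Step 4: the error is controlled by $s_{r+1}(A)$.** Write $\Delta=T+T^\perp$, with $T\in\mathcal T$ and $T^\perp=(\mathrm{Id}-UU^\top)\Delta(\mathrm{Id}-VV^\top)$. Since $P_I\Delta=0$, Lemma B.2(2) gives
$$\frac\rho2\|T\|_F^2\le\|P_IT^\perp\|_F^2\le\|T^\perp\|_F^2 .$$
As $\operatorname{Rank}T^\perp\le2b\lesssim1$, it follows that $\delta\lesssim\|T^\perp\|$.

Let $\hat A$ be the rank $r$ truncated SVD of $A$. Then $\|A-\hat A\|=s_{r+1}(A)\le\delta$, so $\|\hat A-A^*\|\le2\delta$. Write $\hat A$ in $2\times2$ block form, in orthonormal bases extending $U$ and $V$. The block $\hat A_{11}$ has singular values at least $1-2\delta\ge\frac12$, and the off-diagonal blocks have norm at most $2\delta$. Since $\hat A$ has rank $r$, the block $\hat A_{22}=\hat A_{21}\hat A_{11}^{-1}\hat A_{12}$ has norm at most $8\delta^2$.

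Comparing the lower right blocks of $A$ and $\hat A$ gives $s_{r+1}(A)\ge\|T^\perp\|-8\delta^2$. By (8) the quadratic term is negligible, so with (7),
$$\delta\lesssim s_{r+1}(A)\lesssim\omega.\tag{9}$$

**Step 5: conclusion.** Now use the decomposition $\Delta=(\mathrm{Id}-UU^\top)A+UU^\top\Delta$. Summing (3) again gives
$$0=\operatorname{Tr}((\mathrm{Id}-UU^\top)Q)+\sum_j\langle U^\top\Delta_j,U^\top Z_j\rangle .$$
The trace is at least $s_{r+1}(A)^p$ by Fact 3. The columns of $\Delta$ outside $S$ are supported in $R$, so
$$\sum_j\|U^\top\Delta_j\|\le\sqrt{|S|}\,\delta+\|P_RU\|\sqrt n\,\delta\lesssim\delta .$$
By (5) and (9),
$$\delta^p\lesssim s_{r+1}(A)^p\lesssim\delta\sqrt n\,\omega^p .$$
If $\delta>0$, we divide by $\delta^p$ and use (9) and (4):
$$1\lesssim\delta^{1-p}\sqrt n\,\omega^p\lesssim\sqrt n\,\omega\le(\log n)^{-\gamma/2}.$$
The implied power of $\log n$ does not depend on $\gamma$, so this is false for $\gamma$ large enough. ∎

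### C.3 End of the Proof

Let $A$ be a completion of rank at most $k_-$. Then $\operatorname{Rank}\Delta\le2b$, so Lemma C.1 and (2) apply.

For every $\epsilon$, the completion $A^*+\epsilon\Delta=A(\Psi+\epsilon(\mathrm{Id}-\Psi))$ has rank at most $\operatorname{Rank}A$. This proves that $\mathcal A_k$ is star-shaped.

Likewise, $A(\mathrm{Id}+\epsilon X^j)=A+\epsilon\Delta_je_j^\top$ is a completion of rank at most $\operatorname{Rank}A$. If $A$ is a ridgeless minimum, the derivative (1) vanishes along each of these lines. This is condition (3), so $A=A^*$ by Proposition C.2. ∎

## D Proofs of Theorem 3.2(2) and Proposition 3.4

In D.1 and D.2, let $t=2a$, $m=2a+r-1$ and $g=n\rho^a$. Then $g=\Theta((\log n)^{3/4})$, while $a,m=\Theta(\log n)$.

### D.1 Counting Crowns

**Lemma D.1.** *The number $Y$ of $t$-crowns satisfies $Y/\mathbb EY\to1$ in probability.*

*Proof.* A *candidate* is a list of $m$ distinct rows and $m$ distinct columns. Each candidate is a crown with the same probability $\pi>0$. Fix one candidate and draw a second uniformly at random. Then $\mathbb EY^2/(\mathbb EY)^2$ is the average of $\mathbb P(\text{both are crowns})/\pi^2$.

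Let $J,J'\subset\{1,\dots,m\}$ index the rows and the columns of the first candidate that also appear in the second. Put $w=|J|+|J'|$ and $z=|J\cap J'\cap\{1,\dots,t\}|$. Then
$$w-m-(r-1)\le z\le w/2 .$$
The candidates share $|J||J'|\le w^2/4$ entries, of which the first requires $z$ to be unobserved. If their requirements conflict, the ratio is zero. Otherwise it is at most $\rho^{-w^2/4}(1-\rho)^{-w/2}$.

When there is no conflict, the row and the column of each of these $z$ entries have equal indices in the second candidate. So the shared rows and columns can be placed in the second candidate in at most $m^{w-z}$ ways. Each placement has probability at most $(n-m)^{-w}$. There are $\binom{2m}w$ choices of $(J,J')$, and thus
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+\sum_{w=1}^{2m}\binom{2m}w\,m^{\min(w,\,m+r-1)}\left(\frac{\rho^{-w/4}}{(n-m)\sqrt{1-\rho}}\right)^w .$$

Note that $\rho^{-m/2}=O(n/g)$. We split the sum in two.

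- If $w\le1.9m$, then $\rho^{-w/4}=O(n^{0.95})$. The $w$-th term is at most $\big(O(m^2n^{-0.05})\big)^w$.
- If $w>1.9m$, then $\binom{2m}w\le4^m\le3^w$, and $m+r-1\le0.6w$ for large $n$. The $w$-th term is at most $\big(O(m^{0.6}/g)\big)^w$.

Both bases tend to zero, so the sum does too. Chebyshev's inequality concludes the proof. ∎

### D.2 Extending a Crown

**Lemma D.2.** *Conditionally on being a crown, a given candidate is extendable w.h.p.*

*Proof.* Call a row or column *outside* if it is not in the crown. Call a set $T\subset\{1,\dots,2a\}$ of size $a$ *good* if:

- every outside row has an unobserved entry in some column $j_l$ with $l\in T$;
- every outside column has an unobserved entry in some row $i_l$ with $l\in\{1,\dots,2a\}\setminus T$.

Given a good set, assign each outside row and column to such an index $l$. The resulting classes have $S_l=\{j_l\}$ for $l\in T$ and $R_l=\{i_l\}$ for $l\notin T$. No entry of $R_l\times S_l$ is observed, so the crown is extendable.

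Let $\xi$ be the number of good sets. It depends only on entries outside the crown submatrix, so the conditioning does not affect it. Each set is good with probability $(1-\rho^a)^{2(n-m)}$.

If $|T\setminus T'|=x$, a given outside row or column meets the requirements of both sets with probability
$$1-2\rho^a+\rho^{a+x}\le(1-\rho^a)^2(1+2\rho^{a+x})$$
for large $n$. These events are independent over the outside rows and columns.

For independent uniform $T,T'$, the variable $x$ is hypergeometric with mean $a/2$. Hoeffding's inequality gives $\mathbb P(x\le a/4)\le e^{-a/8}$. Therefore
$$\frac{\mathbb E\xi^2}{(\mathbb E\xi)^2}\le\mathbb E\,e^{4g\rho^x}\le e^{4g\rho^{a/4}}+e^{4g-a/8}\to1,$$
because $\rho^{a/4}=(g/n)^{1/4}$ and $g=o(a)$. Hence $\xi>0$ w.h.p. ∎

*Proof of Theorem 3.2(2).* By Lemma D.2, the expected number of non-extendable crowns is $o(\mathbb EY)$. By Markov's inequality, w.h.p. there are fewer than $\mathbb EY/2$ of them. By Lemma D.1, w.h.p. $Y>\mathbb EY/2$. So some crown is extendable. ∎

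### D.3 Sparse Sampling

*Proof of Proposition 3.4.* Here $r=1$, $t$ is fixed and $\rho\to0$. Let $Y$ count the lists of $t$ distinct rows and $t$ distinct columns whose off-diagonal entries are all observed.

These entries form a $(t-1)$-regular bipartite graph. A subgraph with $v$ vertices and $e\ge1$ edges has $e\le v(t-1)/2$, so
$$n^v\rho^e\ge(n^2\rho^{t-1})^{v/2}\to\infty .$$
Grouping pairs of lists by their common subgraph gives $\operatorname{Var}Y/(\mathbb EY)^2=O(\max n^{-v}\rho^{-e})\to0$. As in D.2, it remains to show that a given list, conditionally on being counted, is an extendable crown w.h.p.

Its diagonal is unobserved w.h.p., so it is a crown. Let $s=\lfloor t/2\rfloor$. Whenever possible, assign each outside row to an index $l\le s$ such that its entry in column $j_l$ is unobserved. Similarly, assign each outside column to an index $l$ with $s<l\le2s$ such that its entry in row $i_l$ is unobserved. Each outside row or column is left over with probability $\rho^s$.

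If $t=2s$, then $n\rho^s\to0$, so w.h.p. nothing is left over.

If $t=2s+1$, put the leftover rows in $R_t$ and the leftover columns in $S_t$. The expected number of observed entries in $R_t\times S_t$ is at most
$$\rho(1+n\rho^s)^2\le2\rho+2n^2\rho^t\to0 .$$
In both cases the crown is extendable w.h.p. ∎

## E Proof of Proposition 3.3

We work on the events of Appendix C, with $n$ fixed and $q\to\infty$.

At a critical point, the equation for the first layer gives $A^\top\nabla C(A)=-2\lambda W_1^\top W_1$, and balancedness gives $A^\top A=(W_1^\top W_1)^L$. So the matrix $Y=-P_I(A-A^*)/(2N\lambda)$ satisfies
$$A^\top Y=(A^\top A)^{p/2}.\tag{10}$$
The last layer gives the same identity for the transposed problem. We write $Y^{(q)}$ and $\Delta^{(q)}=A^{(q)}-A^*$ for the matrices attached to $\theta_q$.

**(1)** By assumption, $Y^{(q)}$ is bounded. Since $\langle Y^{(q)},\Delta^{(q)}\rangle\le0$, taking the trace of (10) gives
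$$\|A^{(q)}\|_p^p=\langle Y^{(q)},A^{(q)}\rangle\le\langle Y^{(q)},A^*\rangle .$$
So $A^{(q)}$ is bounded too.

Let $(A,Y)$ be any limit point of $(A^{(q)},Y^{(q)})$. Then $A$ is a completion of rank at most $k_-$, the matrix $Y$ is supported on $I$, and $A^\top Y=A^\top Z$. After possibly transposing, Lemma C.1 and (2) give
$$\langle Z_j,\Delta_j\rangle=\langle Z,AX^j\rangle=\langle Y,AX^j\rangle=\langle Y_j,\Delta_j\rangle=0 .$$
By Proposition C.2, $A=A^*$. Hence $A^{(q)}\to A^*$.

By (10), every non-zero singular value $s$ of $A^{(q)}$ satisfies $s^{p-1}\le\|Y^{(q)}\|$, and so is bounded away from zero. Therefore $\operatorname{Rank}A^{(q)}=r$ for large $q$.

**(2)** Let $A$ be the limit, and let $\varepsilon_q$ be the largest error of $A^{(q)}$ on $I$. By balancedness $\theta_q$ is bounded, so we may assume that it converges.

The Łojasiewicz gradient inequality for the polynomial $\theta\mapsto C(A_\theta)$, at the limit of $\theta_q$, gives constants $c>0$ and $\vartheta\in(0,1)$ such that, for large $q$,
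$$C(A^{(q)})^\vartheta\le c\,\|\nabla_\theta C(A_{\theta_q})\|=2c\lambda_q\|\theta_q\| .$$
Hence $\varepsilon_q^2=o(\lambda_q)$.

The matrix $\Delta^{(q)}$ has rank at most $b$. Among its rows, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. Enlarge the chosen set to a set $D$ of $b$ rows, and pass to a subsequence on which $D$ is constant.

On the columns in $F=F_D$, all entries of $\Delta^{(q)}$ are then at most $b\varepsilon_q$ in absolute value. The set $F$ is rich by Lemma B.2(1). So $\Delta=A-A^*$ vanishes on a rich set, and $\Delta^{(q)}\Psi=O(\varepsilon_q)$.

Consequently, the matrix $A^{(q)}X^j=(\Delta^{(q)}-\Delta^{(q)}\Psi)e_je_j^\top$ is $O(\varepsilon_q)$ on $I$. By (10),
$$\operatorname{Tr}\big((A^{(q)\top}A^{(q)})^{p/2}X^j\big)=\langle Y^{(q)},A^{(q)}X^j\rangle=O(\varepsilon_q^2/\lambda_q)\to0 .$$
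The left-hand side converges to $\langle Z,AX^j\rangle=\langle Z_j,\Delta_j\rangle$. So (3) holds, and Proposition C.2 gives $A=A^*$. ∎
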